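# Decoupling Adam in Federated Learning: One Unbiased Number and the Price of Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), clients take $T$ local steps between communications, so the server never sees the individual gradients that a centralized optimizer would consume. FedDA (Jin et al., 2022) overcomes this for SGD with momentum: two uploaded numbers per coordinate let the server apply all $T$ momentum steps. Its argument stops at Adam, whose second-moment equation is nonlinear. This paper asks how much must be uploaded to apply all $T$ Adam steps. We treat Adam without bias correction, with $\beta_1^2<\beta_2$ and $\beta_2\ge 1/2$, and count real numbers per coordinate.

First, an exact decomposition of the optimizer state by continuous messages forces a linear recursion, and for Adam it needs $T$ numbers. Second, with a shared random seed, one number gives an exactly unbiased estimate of Adam's displacement over a round, however heterogeneous the clients are. Finally, we determine the cost of error $\varepsilon$ relative to the 2-variation of Adam's path, which resolves Adam's own noise. For linear messages, small $\varepsilon$, and large $T$ and $B$, the cost is $\min\{T,\ B(1+(1-\beta_2)T)/\varepsilon^2\}$ numbers, up to powers of $\log T$. Here $B$ bounds the growth of the second moment within one memory length. The lower bound also holds, in bits, for arbitrary one-round protocols.

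## 1. Introduction

Federated learning trains a shared model on data that remain with the clients. To save communication, each client takes many local steps before the server aggregates the results (McMahan et al., 2017). This conflicts with adaptive optimizers such as AdaGrad (Duchi et al., 2011) and Adam (Kingma & Ba, 2015), whose states must be fed the aggregated gradient at every step.

Most federated adaptive methods resolve the conflict in one of two ways. (1) Server methods update the optimizer state once per round (Reddi et al., 2021; Karimireddy et al., 2020). (2) Client methods keep local states and periodically average or restart them (Xie et al., 2019; Wang et al., 2021). Neither computes what the centralized optimizer would do with the $T$ aggregated gradients of the round.

FedDA (Jin et al., 2022) does compute this for momentum. Its clients run plain SGD and accumulate a momentum buffer on the side. The momentum equation is linear, so the average of these buffers is exactly the global momentum. Jin et al. observe that the second moment cannot be split in this way, because the square of an average differs from the average of the squares. Their Adam variant therefore updates the second moment only once per round.

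This leaves a natural question: **how many numbers must a client upload so that the server can apply all $T$ steps of Adam?** Uploading every gradient costs $T$ numbers per coordinate. A classical sketch estimates the second moment at one time (Alon et al., 1999). The displacement, however, is a sum of $T$ ratios, and its denominators may all differ.

We first show that FedDA's principle is the only exact one. If continuous messages determine an optimizer's state at every step, that state is a function of a linear recursion of the same size (Theorem 1).

We then show that shared randomness brings Adam within this principle. Feed the gradients, multiplied by public Gaussian variables, into a second linear buffer. Each Adam step is exactly a constant times the expected sign of a random affine combination of the two buffers (Theorem 2). For fixed decay rates, error $\varepsilon T$ then costs $\Theta(\min\{T,\varepsilon^{-2}\})$ linear measurements. The same task for AMSGrad (Reddi et al., 2018) costs $\Omega(T/\log T)$, even for a small constant $\varepsilon$ (Theorem 3).

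When gradients are mostly noise, Adam moves only about $\sqrt T$, and error $\varepsilon T$ is too coarse. Our main result gives the cost of working at this finer scale, up to logarithmic factors (Theorem 4). It is the product of three quantities, capped at $T$: the number of memory lengths in a round, the burstiness of the second moment, and $\varepsilon^{-2}$.

As in FedDA, the target is the optimizer applied to the gradients collected along the local SGD paths. We do not claim to reproduce a centralized run whose gradients are evaluated at Adam's own iterates. The results concern the communication in one round, and we report no experiments.

## 2. Preliminaries and Notations

Adam acts coordinatewise, so we fix one coordinate. During a round, client $S^i$ runs plain SGD and records its gradients $g^i\in\mathbb R^T$. The aggregated sequence is $g=\sum_i p_ig^i$, where the weights $p_i$ sum to one. From a public state $(m_0,v_0)$ with $v_0>0$, define

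$$
m_t=\beta_1m_{t-1}+c_1g_t,\qquad v_t=\beta_2v_{t-1}+c_2g_t^2,\qquad u_t=\frac{m_t}{\sqrt{v_t}+\phi},\qquad U=\sum_{t=1}^Tu_t. \tag{1}
$$

Here $\phi\ge0$ is the fuzz factor and $c_1,c_2>0$. Adam has $c_j=1-\beta_j$. AdaGrad has $\beta_1=0$ and $\beta_2=c_1=c_2=1$. The server wants to update the model by $W\leftarrow W-\eta U$. Throughout, we assume

$$
\tfrac12\le\beta_2\le1,\qquad \theta:=\beta_1/\sqrt{\beta_2}\in[0,1),
$$

and write $A=c_1/\sqrt{c_2(1-\theta^2)}$. For Adam with the values $\beta_1=0.9$ and $\beta_2=0.99$ used by Jin et al., $A^2=5.5$.

**Protocols.** A *linear decomposition of size $k$* uses a public random seed, independent of the gradients, to choose $\Pi\in\mathbb R^{k\times T}$. Client $S^i$ uploads $\Pi g^i$. The server computes an estimate $\hat U$ from the weighted average $\Pi g$ and the seed. It can thus obtain any $k$ affine functions of $g$ with public coefficients.

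In a *general protocol with $k$ bits*, each client uploads an arbitrary $k$-bit function of its sequence and the seed. A protocol of either kind *has error $\mathcal E$* if $|\hat U-U|\le\mathcal E$ with probability at least $2/3$ on every permitted input.

**Variation.** For an interval $I$ of times, let $u(I)=\sum_{t\in I}u_t$, and let $u_I$ be the restriction of $u$ to $I$. The 2-variation of the path is the norm

$$
\|u\|_*=\max\Big\{\Big(\sum_j u(I_j)^2\Big)^{1/2}:\ I_1,I_2,\dots\text{ disjoint intervals}\Big\}.
$$

It satisfies $|U|\le\|u\|_*\le\sum_t|u_t|$.

Put $\lambda=1+\lfloor\log_2T\rfloor$. Each interval is a disjoint union of at most $2\lambda$ dyadic intervals, so $\|u\|_*^2\le2\lambda\sum_{I\text{ dyadic}}u(I)^2$. For orthogonal random variables $\xi_t$, this gives the Rademacher–Menshov bound

$$
\mathbb E\|\xi\|_*^2\le2\lambda^2\sum_t\mathbb E\xi_t^2. \tag{2}
$$

Suppose the steps consist of a drift plus martingale noise. By (2), error $\varepsilon\|u\|_*$ is at most an $\varepsilon$ fraction of the total absolute drift plus an $O(\varepsilon\log T)$ fraction of the accumulated noise, in root mean square.

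The letters $c$ and $K$ denote positive constants whose values may change. They are absolute unless stated otherwise.

## 3. Precise Decomposition and Linear Equations

We start with exact decompositions. Consider any optimizer with states $s_t=F_t(s_{t-1},g_t)$ in a Euclidean space, where each $F_t$ is continuous and $s_0$ is fixed. The state may include the model parameter.

**Theorem 1.** *The following are equivalent.*

1. *For each $t\le T$ there are continuous maps $\psi^1,\psi^2:\mathbb R^t\to\mathbb R^k$ such that $\psi^1(g^1)$ and $\psi^2(g^2)$ determine the state reached on input $(g^1+g^2)/2$.*
2. *There is a linear recursion $y_t=L_ty_{t-1}+b_tg_t$ in $\mathbb R^k$, with $y_0=0$, such that $s_t$ is a function of $y_t$ for each $t\le T$.*

*For the state $(m_T,v_T)$ of (1), maps as in the first statement exist only if $k\ge T$.*

*Proof.* Given the second statement, each client runs the recursion and uploads its own $y_t$.

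Assume the first statement. The periods of the continuous map $g\mapsto s_t$ form a closed subgroup $G_t$ of $\mathbb R^t$. Let $N_t$ be the largest subspace contained in $G_t$. By the structure of closed subgroups, $G_t\cap N_t^\perp$ is discrete.

If $\psi^1(g)=\psi^1(g')$, then varying $g^2$ shows that $(g-g')/2\in G_t$. Hence $\psi^1$ is injective on a small ball of $N_t^\perp$. Invariance of domain gives $\dim N_t^\perp\le k$.

Choose a linear map $\Pi_t:\mathbb R^t\to\mathbb R^k$ with kernel $N_t$. Then $s_t$ is a function of $y_t=\Pi_tg$. Also $N_{t-1}\times\{0\}\subseteq N_t$, so $\Pi_t(g,0)=L_t\Pi_{t-1}g$ for some matrix $L_t$. This gives the recursion.

Finally, $v_T$ is strictly convex in $g$, so $N_T=\{0\}$ and $k\ge T$. ∎

## 4. Second Moment Decoupling: One Number per Coordinate

Although $v_t$ obeys no linear equation, it is the variance of a quantity that does. Assume $m_0^2\le A^2v_0$. The proof below shows that (1) preserves this inequality, so it holds in any run started from zero buffers.

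Use the seed to draw independent standard Gaussians $\zeta_1,\dots,\zeta_T$. Independently, draw a centered Gaussian pair $(z_0,o_0)$ with variances $v_0$ and $1$ and covariance $m_0/A$. Define

$$
z_t=\sqrt{\beta_2}\,z_{t-1}+\sqrt{c_2}\,\zeta_tg_t,\qquad o_t=\theta o_{t-1}+\sqrt{1-\theta^2}\,\zeta_t. \tag{3}
$$

The sequence $o_t$ is public. The equation for $z_t$ is linear, so it decomposes across clients just as momentum does.

Also draw, independently, two Rayleigh variables $\rho,\rho'$ with density $re^{-r^2/2}$ on $r>0$, and a standard Cauchy variable $\mathcal C$. Put $Y=\rho'\mathcal C$.

**Theorem 2.** *If $m_0^2\le A^2v_0$, then for every $g$ and $t$,*

$$
\frac{m_t}{\sqrt{v_t}+\phi}=A\;\mathbb E\,\operatorname{sign}\Big(z_t+(\rho-o_t)\frac{m_t}{A}+\phi Y\Big). \tag{4}
$$

*Consequently, for every $k\ge1$ there is a linear decomposition of size $k$ with*

$$
\mathbb E\hat U=U,\qquad |\hat U|\le AT,\qquad \operatorname{Var}\hat U\le A^2T^2/k.
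$$

The algorithm for $k=1$ is as follows. The seed selects a uniform time $\tau\in\{1,\dots,T\}$. Client $S^i$ starts from $(m_0,z_0)$ and runs the recursions for $m$ and $z$ on its own gradients. It uploads

$$
Q^i=z^i_\tau+(\rho-o_\tau)\,m^i_\tau/A.
$$

The global update rule is

$$
\hat U=AT\operatorname{sign}\Big(\sum_ip_iQ^i+\phi Y\Big),\qquad W\leftarrow W-\eta\hat U.
$$

For larger $k$, average $k$ independent copies.

*Proof of Theorem 2.* We have $\sqrt{\beta_2}\,\theta=\beta_1$ and $\sqrt{c_2(1-\theta^2)}=c_1/A$. Induction in (3) therefore gives

$$
\mathbb Ez_t^2=v_t,\qquad \mathbb Eo_t^2=1,\qquad \mathbb Ez_to_t=m_t/A.
$$

Put $a=m_t/A$ and $v=v_t$. Then $y=z_t-ao_t$ has law $N(0,v-a^2)$. In particular, $m_t^2\le A^2v_t$.

Let $Z_1$ be an independent standard Gaussian. The Rayleigh density is $\sqrt{2\pi}\max(r,0)$ times the Gaussian density. Symmetry under negation of $(Z_1,y,Y)$ gives

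$$
\mathbb E\operatorname{sign}(a\rho+y+\phi Y)=\sqrt{\pi/2}\;\mathbb E\big[Z_1\operatorname{sign}(aZ_1+y+\phi Y)\big].
$$

Write $aZ_1+y=\sqrt v\,Z$. Then $Z$ is standard Gaussian and $\mathbb E[Z_1\mid Z]=aZ/\sqrt v$. For fixed $b$, we have $\mathbb E[Z\operatorname{sign}(Z+b)]=\sqrt{2/\pi}\,e^{-b^2/2}$. The right side above therefore equals $(a/\sqrt v)\,\mathbb Ee^{-\phi^2Y^2/(2v)}$.

Integrating first over $\rho'$ and then over $\mathcal C$, we find for $b\ge0$ that

$$
\mathbb Ee^{-b^2Y^2/2}=\mathbb E\frac1{1+b^2\mathcal C^2}=\frac1{1+b}.
$$

Taking $b=\phi/\sqrt v$ proves (4). Averaging over $\tau$ gives the claims about $\hat U$. ∎

**The next state.** One further number transmits $m_T$ exactly. With $k$ further numbers, the server can average independent copies of $m_T^2/A^2+(z_T-o_Tm_T/A)^2$. The result $\hat v_T$ is unbiased for $v_T$, has variance at most $2v_T^2/k$, and satisfies $m_T^2\le A^2\hat v_T$. Theorem 2 then applies to the next round, conditionally on this broadcast state.

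The dependence on $k$ is optimal. Moreover, nothing similar holds for AMSGrad, which replaces $v_t$ in the denominator by $\max_{s\le t}v_s$.

**Theorem 3.** *Fix Adam's parameters with $\beta_2<1$, and let $m_0=0$ and $v_0\ge\phi^2$. There are positive constants $c,\varepsilon_0,T_0$, depending only on $\beta_1,\beta_2$, such that the following hold for $0<\varepsilon\le\varepsilon_0$ and $T\ge T_0$.*

*(a) The least size of a linear decomposition of Adam with error $\varepsilon T$ lies between $c\min\{T,\varepsilon^{-2}\}$ and $\min\{T,\lceil3A^2\varepsilon^{-2}\rceil\}$.*

*(b) For AMSGrad, error $\varepsilon_0T$ requires a linear decomposition of size at least $cT/\log T$. A general protocol needs at least $cT$ bits, even with two clients.*

The upper bound follows from Theorem 2 and Chebyshev's inequality, or from uploading every gradient. The lower bounds are proved in Appendix A.3.

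## 5. Decoupling at the Noise Level

Sampling a time step discards the averaging of noise over the round. We now ask for the stronger guarantee $|\hat U-U|\le\varepsilon\|u\|_*$.

Define the memory length and the number of memory windows by

$$
w=\min\{T,\lfloor1/(1-\beta_2)\rfloor\},\qquad n=\lceil T/w\rceil,
$$

with $w=T$ if $\beta_2=1$. Then $n$ has order $1+(1-\beta_2)T$, and $\beta_2^{-w}\le4$.

An aggregated input has *burstiness at most $B$* if $v_t\le Bv_s$ whenever $0\le s\le t\le\min\{T,s+w\}$. This does not restrict the individual clients, whose gradients may be arbitrarily large and may cancel.

**Theorem 4.** *Consider error $\varepsilon\|u\|_*$ for (1), on inputs of burstiness at most a known $B$. All constants below are absolute.*

*(a) For $T\ge2$, $B\ge1$, $0<\varepsilon\le1$ and every initial state, there is a linear decomposition of size at most*

$$
\min\{T,\ KBn\varepsilon^{-2}\log^6T\}.
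$$

*(b) Let $T\ge T_0$, $B\ge B_0$, $0<\varepsilon\le\varepsilon_0$, $m_0=0$ and $v_0\ge\phi^2$. Every linear decomposition has size at least*

$$
c\min\{T,\ Bn\varepsilon^{-2}\}/\log^5T.
$$

*Every general protocol needs at least $c\min\{T,Bn\varepsilon^{-2}\}/\log^4T$ bits, even with two clients.*

For fixed $B$ and $\varepsilon$, a polylogarithmic number of values per memory window thus suffices, and $\beta_1$ plays no role. Without a bound on burstiness, compression by more than a polylogarithmic factor is impossible, even for AdaGrad.

Both proofs use a rescaling that makes the denominator monotone:

$$
x_0=\sqrt{v_0},\qquad x_t=\sqrt{c_2}\,\beta_2^{-t/2}g_t,\qquad \mu_t=\beta_2^{-t/2}m_t,\qquad e_t=\beta_2^{-t/2}\phi,
$$

$$
\sigma_t^2=\sum_{r=0}^tx_r^2=\beta_2^{-t}v_t,\qquad d_t=\sigma_t+e_t,\qquad u_t=\mu_t/d_t. \tag{5}
$$

The quantities $x_t$ and $\mu_t$ are affine in $g$. The sequences $\sigma_t$, $e_t$ and $d_t$ are nondecreasing.

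For the upper bound, we construct estimates of all the $1/d_t$ in a window that are both unbiased and monotone in $t$. Monotonicity permits summation by parts, which preserves the cancellation in $U$. Unbiasedness makes the errors of different windows add in squares. The proof is in Appendix A.2.

For the lower bound, one client stores up to order $B$ independent messages in consecutive parts of a window. The other client cancels any chosen prefix, so that Adam's denominator responds to the next message at full strength. The first client does not know the prefix and must send every message. The proof is in Appendix A.3.

## 6. Conclusions

This paper identifies the communication cost of extending momentum decoupling to Adam. First, exact continuous decomposition forces a linear recursion. Second, a linear recursion with random coefficients represents Adam exactly in expectation. Finally, accuracy at the scale of Adam's own noise costs $\min\{T,Bn/\varepsilon^2\}$ linear measurements, up to logarithms and in the range of Theorem 4. The exact logarithmic factors, and the effect of these estimators on training over many rounds, remain open.

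## A. Appendix

### A.1. Related Work

The closest work is FedDA, which supplies the decoupled model and its solution for momentum. Later methods synchronize the moments at periods suggested by their half-lives (Iacob et al., 2025), or prove convergence with a delayed accumulator (Wang et al., 2026). Sketched and low-rank optimizers compress across model coordinates (Spring et al., 2019; Rothchild et al., 2020; Dang et al., 2026). Our compression is across time. We know of no earlier bounds for computing Adam's displacement on a distributed gradient sequence.

Several ingredients come from elsewhere.

- Theorem 1 is a continuous analogue of the reduction of streaming algorithms to linear sketches (Li et al., 2014).
- The buffer $z_t$ is a discounted version of the sketch of Alon et al. (1999).
- Writing a cosine as an expected sign goes back to Kochen and Specker (1967), and its Gaussian form is standard in one-bit sensing (Plan & Vershynin, 2013). Balles and Hennig (2018) interpret Adam as a variance-weighted sign method.
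- The upper bound in Theorem 4 uses exponential minima (Cohen, 1997), dyadic range sketches (Gilbert et al., 2002), and perfect sampling (Jayaram & Woodruff, 2018).
- The lower bound uses augmented indexing (Miltersen et al., 1998) and the majority encoding of Jayram et al. (2008), a combination that Kane et al. (2010) used for norm estimation. Adding Gaussian noise to bound the information in linear measurements follows Price and Woodruff (2011).

The contributions here are the exact recursive representation of Adam including its fuzz factor, the monotone unbiased estimator with its variation bound, and the lower bounds for these optimizers.

### A.2. Upper Bound in Theorem 4

We first need to sample a time in proportion to its squared gradient. The next lemma is a real-valued version of the sampler of Jayaram and Woodruff. We prove it for completeness.

**Lemma 5.** *Let $D\ge2$ and $0<\delta<1/2$. There is a random linear map on $\mathbb R^D$ with $O(\log^3(D/\delta))$ rows, and a decoder, with the following property. For every $x\ne0$, the decoded index is within total variation $\delta$ of the law $x_t^2/\|x\|^2$.*

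*Proof.* The decoder will be scale invariant, so assume $\|x\|=1$. Put $\delta'=c(\delta/D)^3$, $N=\lceil\ln(1/\delta')\rceil$ and $H=\ln(ND)$.

*One trial.* For each index $t$, draw a public unit-rate Poisson process on $[0,N]$. A point $j$ with label $t_j$ and position $\Gamma_j$ receives the value $y_j=x_{t_j}/\sqrt{\Gamma_j}$. It also receives an independent uniform vector $\gamma_j\in\{\pm r^{-1/2}\}^r$, where $r=O(\log(ND/\delta'))$.

Measure $z=\sum_jy_j\gamma_j$. If exactly one point satisfies $|\langle z,\gamma_j\rangle|\ge0.8\|z\|$, accept it and output its label.

A random sign matrix with $r$ rows preserves the squared norm of a fixed vector to within 1%, except with probability $2e^{-cr}$ (Achlioptas, 2003). For $y\ne0$, apply this to $y$, and to $y/\|y\|$ plus or minus each coordinate vector. The expected number of points is $ND$. So, except with probability $\delta'$,

$$
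\big|\|z\|-\|y\|\big|\le0.01\|y\|,\qquad |\langle z,\gamma_j\rangle-y_j|\le0.01\|y\|\quad\text{for all }j.
$$

On this event, a point that passes the test has $|y_j|\ge0.78\|y\|$, so it is the unique largest point. Conversely, a point with $|y_j|\ge0.9\|y\|$ is accepted.

*The law of the label.* Put $s_j=y_j^{-2}$. The values $s_j\le N$ form a unit-rate Poisson process on $[0,N]$. Their labels are independent with law $x_t^2$, and are independent of these values and of all other points.

Absorb the sign of $y_j$ into $\gamma_j$. The choice of the accepted point then does not depend on these labels. Call a trial *good* if it accepts a point with $s_j\le N$. A good trial outputs exactly the required law. Any other acceptance has probability at most $\delta'+e^{-N}\le2\delta'$.

*The probability of a good trial.* We have

$$
\mathbb E\sum_{s_j>1}y_j^2=\sum_tx_t^2\ln(N/x_t^2)\le H.
$$

This sum is therefore at most $2H$ with probability at least $1/2$. Independently, with probability $e^{-1}/(10H)$, there is exactly one point with $s_j\le1$, and it has $s_j\le1/(10H)$. That point then has $y_j^2\ge\frac56\|y\|^2$. Hence a trial is good with probability at least $1/(60H)-\delta'$.

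Run $O(H\log(1/\delta))$ trials and use the first acceptance. Except with probability $\delta$, some trial is good and no other kind of acceptance occurs. ∎

Now partition the round into $n$ windows of length at most $w$. Fix one window $I=\{s+1,\dots,s'\}$. By (5) and the burstiness bound,

$$
\sigma_{s'}^2\le4B\sigma_s^2,\qquad d_{s'}\le2\sqrt B\,d_s. \tag{6}
$$

**Monotone unbiased step sizes.** For now, suppose the server has the following independent objects:

- exact independent samples $\tau_1,\tau_2,\dots$ from the law $x_t^2/\sigma_{s'}^2$ on $\{0,\dots,s'\}$;
- the arrival times $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process;
- three Gaussian linear measurements of $(x_0,\dots,x_{s'})$, forming a vector $z\sim N(0,\sigma_{s'}^2I_3)$.

For $t\in I$, define

$$
G_t=\min\{\Gamma_j:\tau_j\le t\},\qquad X_t=\frac{\sqrt{2G_t}}{\|z\|},\qquad \hat h_t=\int_0^{X_t}\Big(1-\frac{e_ty}{\sqrt{1+e_t^2y^2}}\Big)dy.
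$$

**Lemma 6.** *The sequence $\hat h_t$ is nonnegative and nonincreasing. Moreover, $\mathbb E\hat h_t=1/d_t$ and $\|\hat h_t\|_{L^2}\le3/d_t$.*

*Proof.* Both $X_t$ and the nonnegative integrand are nonincreasing in $t$.

By Poisson thinning, $G_t$ is exponential with rate $\sigma_t^2/\sigma_{s'}^2$. Hence

$$
\Pr(X_t>y)=\mathbb E\exp\Big(-\frac{\sigma_t^2y^2\|z\|^2}{2\sigma_{s'}^2}\Big)=(1+\sigma_t^2y^2)^{-3/2}.
$$

Dropping the subscript $t$, we obtain

$$
\mathbb E\hat h=\frac1\sigma-\int_0^\infty\frac{ey\,dy}{(1+\sigma^2y^2)^{3/2}\sqrt{1+e^2y^2}}=\frac1\sigma-\frac e{\sigma(\sigma+e)}=\frac1{\sigma+e}.
$$

The integral is evaluated by differentiating $\sqrt{(1+e^2y^2)/(1+\sigma^2y^2)}$. The case $e=\sigma$ follows by continuity.

Finally, $\hat h\le X$, $\mathbb EX^2=2/\sigma^2$, and $e\hat h\le1$. So $(\sigma+e)\|\hat h\|_{L^2}\le\sqrt2+1$. ∎

**Partial sums of the momentum.** Let $P_t=\sum_{r=s+1}^t\mu_r$. Since $\mu_t=d_tu_t$ and $d_t$ is nondecreasing, summation by parts gives

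$$
|\mu([a,b])|\le d_b\max_{a\le t\le b}|u([t,b])|.
$$

Let $\mathcal D$ be the family of dyadic subintervals of $I$, counted from its left end. It has at most $\lambda$ levels, and each level consists of disjoint intervals. Therefore

$$
|P_t|\le d_t\|u_I\|_*,\qquad \sum_{I'\in\mathcal D}\mu(I')^2\le\lambda d_{s'}^2\|u_I\|_*^2. \tag{7}
$$

The prefix ending at $t$ is the disjoint union of a family $\mathcal D_t\subseteq\mathcal D$ of at most $\lambda$ intervals. With independent public signs $\chi_{I'}$, one linear measurement yields all the estimates

$$
\hat P_t=\Big(\sum_{I'\in\mathcal D}\chi_{I'}\mu(I')\Big)\Big(\sum_{I'\in\mathcal D_t}\chi_{I'}\Big).
$$

They are unbiased for $P_t$. The fourth moment of a Rademacher sum is at most three times its squared variance. Cauchy–Schwarz and (7) then give $\mathbb E\hat P_t^2\le3\lambda^2d_{s'}^2\|u_I\|_*^2$.

Let $\bar P_t$ be the average of $\lceil B\rceil$ independent copies. By (6),

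$$
\|\bar P_t-P_t\|_{L^2}\le4\lambda d_s\|u_I\|_*. \tag{8}
$$

**The estimator.** If $Bn/\varepsilon^2>T$, upload every gradient. Otherwise set $\hat h_{s'+1}=0$ and

$$
\hat U_I=\sum_{t\in I}\bar P_t\,(\hat h_t-\hat h_{t+1}),
$$

with $\bar P$ independent of $\hat h$. Lemma 6 and summation by parts give $\mathbb E\hat U_I=u(I)$.

The weights $\hat h_t-\hat h_{t+1}$ are nonnegative and sum to $\hat h_{s+1}$. Conditioning on them and using (8), we get

$$
\Big\|\sum_{t\in I}(\bar P_t-P_t)(\hat h_t-\hat h_{t+1})\Big\|_{L^2}\le12\lambda\|u_I\|_*.
$$

By (7), the remaining part of $\hat U_I$ has absolute value at most $\|u_I\|_*\sum_td_t(\hat h_t-\hat h_{t+1})$. By (6), we can split $I$ into $O(\log(2B))$ intervals, on each of which $d_t$ grows by at most a factor of two. An interval starting at $a$ contributes at most $2d_a\hat h_a$ to the last sum, and this has $L^2$ norm at most $6$. Since $B\le T$,

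$$
\mathbb E\hat U_I^2\le K\lambda^2\|u_I\|_*^2.
$$

Average $R=\lceil10K\lambda^2/\varepsilon^2\rceil$ independent copies in each window, and sum over the windows, using independent seeds throughout. Since $\sum_I\|u_I\|_*^2\le\|u\|_*^2$, the result is unbiased with variance at most $\varepsilon^2\|u\|_*^2/10$. It has the required error with probability at least $0.9$.

**Implementing the samples.** Each copy uses samples only up to the first one with $\tau_j\le s$. Keep $J=\lceil4B\ln(100nR)\rceil$ samples per copy. By (6), this suffices for all copies except with probability $0.01$.

Generate each sample by Lemma 5 with $\delta=1/(100nRJ)$. All the samples can be coupled with exact ones, except with probability $0.01$. The total failure probability is at most $0.12$.

Because $Bn/\varepsilon^2\le T$, we have $\log(1/\delta)=O(\log T)$. The number of measurements is

$$
nR\big(3+\lceil B\rceil+J\cdot O(\log^3T)\big)=O(Bn\varepsilon^{-2}\log^6T).
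$$

If this exceeds $T$, upload every gradient instead. This proves Theorem 4(a). ∎

### A.3. Lower Bounds in Theorems 3 and 4

Rescaling reduces the problem to $c_1=c_2=v_0=1$, $m_0=0$ and $\phi\le1$. It multiplies all steps by a common factor. This leaves relative error unchanged, and affects only the constants in Theorem 3.

We call the two clients Alice and Bob and absorb their weights, so that $g=g^A+g^B$. Bob also plays the server.

**Two information bounds.** Suppose Alice holds a uniform matrix $\omega\in\{\pm1\}^{J\times N}$ with rows $\omega_j$, and sends a message $\mathsf M$. Suppose that, for every $(j,l)$, Bob can guess $\omega_{j,l}$ with probability at least $0.6$ from $\mathsf M$, the seed, and the earlier rows. Conditionally on the seed, the chain rule, independence, and Fano's inequality give

$$
I(\omega;\mathsf M)\ge\sum_{j,l}I(\omega_{j,l};\mathsf M\mid\omega_1,\dots,\omega_{j-1})\ge cJN. \tag{9}
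$$

A $k$-bit message carries at most $k$ bits of information.

For a linear decomposition, let Alice send $\Pi(g^A+T^{-10}Z)$, where $Z$ is a private standard Gaussian vector. Bob adds $\Pi g^B$ and decodes. In our constructions, $\|g^A\|^2=O(T)$. Orthonormalizing the rows of $\Pi$ and applying the Gaussian channel bound gives

$$
I(\omega;\mathsf M)\le\tfrac k2\log_2\big(1+O(T^{21})\big)=O(k\log T). \tag{10}
$$

With probability at least $1-1/T$, the added noise has $\ell_1$ norm at most $T^{-8}$. It then changes each $m_t$ and $\sqrt{v_t}$ by at most $T^{-8}$. In the two constructions where we use this noise, the denominators are bounded below and $|m_t|=O(\sqrt T)$. So $U$ and $\|u\|_*$ change by $o(1)$.

**Proof of Theorem 4(b).**

*Pulses.* Use the variables (5), measuring time from the start of the current episode, as defined below. Then $\mu_t=\theta\mu_{t-1}+x_t$.

A *pulse of height $a$* is the pair $(x_t,x_{t+1})=(a,-\theta a)$. From zero momentum, it produces the steps $(a/d_t,0)$ and returns the momentum to zero. It adds $\gamma a^2$ to $\sigma^2$, where $\gamma=1+\theta^2\in[1,2]$.

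*Episodes.* Set

$$
w'=\min\{T,8w\},\qquad q=\min\Big\{\Big\lceil\frac{\log^3T}{\varepsilon^2}\Big\rceil,\Big\lfloor\frac{w'}8\Big\rfloor\Big\},\qquad J=\min\Big\{\Big\lfloor\frac B{B_0}\Big\rfloor,\Big\lfloor\frac{w'}{8q}\Big\rfloor\Big\}.
$$

Both $q$ and $J$ are at least one. The active part of an episode consists of $J$ slots and one closing pulse. Each slot holds $q$ data pulses, then $q$ probe pulses, then $q$ more data pulses. This takes $6qJ+2\le w'$ steps.

If $\beta_2<1$, let $\ell$ be the least integer with $\ell\ge w'$ and $\beta_2^{-\ell}\ge11J$. Pad each episode with zero gradients to length $\ell$. Start a new episode whenever its active part still fits in the round, and use zero gradients afterwards. If $\beta_2=1$, use one episode and omit the closing pulse.

When $w<T$, we have $\ell=O(w\log T)$. So in all cases the number $E$ of episodes satisfies $E\ge\max\{1,cn/\log T\}$.

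Let $N$ be the largest odd integer at most $c_0Eq/\log^3T$, where $c_0$ is a small absolute constant chosen below. If the first term defines $q$, then $N\ge1$ for small $\varepsilon_0$. Otherwise $Eq\ge cT/\log T$, and $N\ge1$ for large $T_0$. Since $Jq\ge c\min\{B\varepsilon^{-2},w\}$,

$$
JN\ge c\min\{Bn\varepsilon^{-2},T\}/\log^4T. \tag{11}
$$

*Alice's input.* For each episode $i$, slot $j$ and position $a\le q$, draw an independent public uniform vector $r_{ija}\in\{\pm1\}^N$. Put $X_{ija}=\operatorname{sign}\langle r_{ija},\omega_j\rangle$. In both data groups of slot $j$, Alice uses the heights $X_{ija}/\sqrt q$. Her other pulses are zero.

*Bob's input.* Bob wants $\omega_{j_*,l}$ and knows the earlier rows. He cancels Alice's pulses in all slots $j<j_*$. Write $s_i=(-1)^i$ and $y_{ia}=(r_{ij_*a})_l$. In slot $j_*$ of episode $i$, he uses

- heights $s_iy_{ia}/\sqrt q$ in the first data group;
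- heights $s_i/\sqrt q$ for the probes;
- heights $-s_iy_{ia}/\sqrt q$ in the second data group.

In addition, each data pulse is multiplied by its own independent public random sign, which both clients apply.

Let $\pi_i$ be the fraction of positions $a$ with $X_{ij_*a}=s_iy_{ia}$. The three groups of slot $j_*$ add $4\gamma\pi_i$, $\gamma$ and $4\gamma(1-\pi_i)$ to $\sigma^2$. Just before the closing pulse, therefore,

$$
\sigma^2=1+5\gamma+2\gamma(J-j_*)\le11J.
$$

Bob knows this value. He gives the closing pulse the sign $s_i$ and the magnitude that raises $\sigma^2$ to $\beta_2^{-\ell}$. Every episode thus starts from exactly $(m,v)=(0,1)$. For fixed $\omega$, the episodes are independent.

Throughout the round, $4^{-8}\le v_t\le4^8J$. For a suitable absolute $B_0$, the burstiness is at most $B/2$. It remains at most $B$ after the small perturbation used in (10).

*The signal.* The probes and the closing pulse of episode $i$ contribute $s_iF(\pi_i)$ to $U$, where

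$$
F(\pi)=F_0+\sum_{a=1}^q\frac{q^{-1/2}}{\sqrt{1+4\gamma\pi+((a-1)\gamma+1)/q}+e_{t_a}}.
$$

Here $t_a$ is the time of probe $a$, and $F_0\in[0,1]$ is the magnitude of the closing step. Neither depends on the episode or the seed. Since $e_{t_a}\le2^8$, on $[0,1]$ we have

$$
0\le F\le K\sqrt q,\qquad c\sqrt q\le-F'\le K\sqrt q.
$$

The majority of $N$ independent signs has correlation

$$
\kappa=2^{1-N}\binom{N-1}{(N-1)/2}\ge\frac1{2\sqrt N}
$$

with each of them. So $q\pi_i$ is binomial with success probability $(1+s_i\omega_{j_*,l}\kappa)/2$.

Let $f_\pm$ be the mean of $F(\pi_i)$ when this probability is $(1\pm\kappa)/2$. Put $\bar f=(f_++f_-)/2$ and $\Delta=(f_--f_+)/2$. A monotone coupling of the two binomials, together with $\operatorname{Var}\pi_i\le1/q$, gives

$$
\mathbb E[s_iF(\pi_i)]=s_i\bar f-\omega_{j_*,l}\Delta,\qquad \Delta\ge c\sqrt{q/N},\qquad \operatorname{Var}F(\pi_i)\le K. \tag{12}
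$$

*The noise and the variation.* Write $u=u'+u''$, where $u'$ contains the steps made by data pulses. The extra random signs do not affect the denominators, so these steps are centered and orthogonal. Within an episode, their squares sum to at most

$$
\sum_{t\text{ before the closing pulse}}x_t^2/\sigma_t^2\le\ln(11J).
$$

Thus their total has variance $O(E\log T)$. By (2), $\mathbb E\|u'\|_*^2=O(E\log^3T)$.

The steps of $u''$ have constant sign within each episode. Any interval is a run of whole episodes together with at most two partial episodes. Hence

$$
\|u''\|_*^2\le3\big\|(s_iF(\pi_i))_{i\le E}\big\|_*^2+KEq.
$$

Split the sequence on the right according to (12). Its alternating part has norm at most $\bar f\sqrt E$. Its constant part has norm $E\Delta$. By (2), its centered part has mean square norm $O(E\log^2T)$.

By Markov's inequality, with probability at least $0.98$,

$$
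|U-\mathbb EU|\le K\sqrt{E\log T},\qquad \|u\|_*\le2E\Delta+K\sqrt{E(q+\log^3T)}. \tag{13}
$$

*Decoding.* We have $\varepsilon^2q\le2\log^3T$, and we may assume $\varepsilon\le1/8$. When the protocol succeeds and (13) holds,

$$
|\hat U-\mathbb EU|\le E\Delta/4+K\sqrt{E\log^3T}.
$$

By (12) and the choice of $N$, we have $E\Delta\ge c\sqrt{E\log^3T/c_0}$. Choose $c_0$ so small that the last error is at most $E\Delta/2$ and $E\Delta\ge1$.

Now $\mathbb EU=\bar f\sum_is_i-\omega_{j_*,l}E\Delta$, and Bob knows $\bar f$. He therefore recovers $\omega_{j_*,l}$ with probability at least $2/3-0.02-1/T>0.6$. This also holds after the perturbation used in (10). Combining (9), (10) and (11) proves both lower bounds. ∎

**Proof of the lower bound in Theorem 3(a).** Constants may now depend on $\beta_1,\beta_2$. Use $\lfloor T/4\rfloor$ blocks of gradients

$$
(a\xi_i,\ -\beta_1a\xi_i,\ 1,\ -\beta_1),
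$$

followed by zeros. Here the $\xi_i$ are independent standard Gaussians and $a\in[1,2]$. The momenta in a block are $(a\xi_i,0,1,0)$, and $v_t\ge\beta_2^3$ throughout the blocks.

The first step of each block has mean zero by symmetry. The third step equals

$$
1/\big(\sqrt{b_i+a^2Q_i}+\phi\big),
$$

where $b_i\in[1,K]$ is deterministic, $Q_i\ge\beta_2^2\xi_i^2$ and $\mathbb EQ_i\le K$. This step is decreasing in $a$. With probability at least $c$, the variable $Q_i$ lies between two positive constants, and the derivative in $a$ is then at most $-c$. Raising $a$ from $1$ to $1+\delta$ therefore lowers $\mathbb EU$ by at least $c\delta T$.

Replacing $\xi_i$ by an independent copy $\xi_i'$ changes $v$ at lag $r$ by at most $K\beta_2^r|\xi_i^2-\xi_i'^2|$. Since $v$ is bounded below, the resulting change in $U$ has $L^2$ norm $O(1)$. The Efron–Stein inequality gives $\operatorname{Var}U=O(T)$.

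Take $\delta=K(\varepsilon+T^{-1/2})$ with $K$ large. This is at most $1$ for suitable $\varepsilon_0$ and $T_0$. An estimate with error $\varepsilon T$ then distinguishes $a=1$ from $a=1+\delta$ with probability at least $0.6$.

For each seed, the $k$ linear measurements are equivalent to one draw from $N(0,a^2I_{k'})$ with $k'\le k$. The Kullback–Leibler divergence between the two cases is at most $k\delta^2$. Pinsker's inequality gives $k\ge c\delta^{-2}\ge c'\min\{T,\varepsilon^{-2}\}$. ∎

**Proof of Theorem 3(b).** Place $N=\lfloor T/(2\ell)\rfloor$ slots of length $\ell$ in the first half of the round. Here $\ell$ is a large constant with $\beta_2^\ell\le1/2$.

Alice holds $\omega\in\{\pm1\}^N$ and puts the gradient $2(1+\omega_j)$ at the start of slot $j$. Bob puts the gradient $4$ at the start of slot $l$. Let $v_{\max}$ be the largest second moment up to the middle of the round. If $\omega_l=1$, then $v_{\max}\ge64$. Otherwise $v_{\max}\le1+16/(1-\beta_2^\ell)<36$.

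In the second half, Bob uses the constant gradient $\sqrt{1-\beta_2}$, which leaves the running maximum unchanged. The momentum generated by these gradients has a known sum $\Sigma\ge\sqrt{1-\beta_2}\,T/2$. Its contribution to $U$ is $\Sigma/(\sqrt{v_{\max}}+\phi)$. The two cases are therefore separated by at least

$$
\frac\Sigma{6+\phi}-\frac\Sigma{8+\phi}\ge\frac{2\Sigma}{63}.
$$

The denominators are at least one, so the momentum generated in the first half contributes at most $8N/(1-\beta_1)$. For large $\ell$, this is below $\Sigma/200$.

For small $\varepsilon_0$, error $\varepsilon_0T$ thus lets Bob recover $\omega_l$. Inequalities (9) and (10), with $J=1$, complete the proof. ∎
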